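\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf A Short Proof That Temporal EF1 for Chores\\
Has No Finite Guarantee with Three or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider indivisible chores with additive costs that arrive in a known order
and are assigned irrevocably. Teh (2026) proved that, for every $n\ge3$ and
every $\alpha\ge1$, it can be impossible to keep $n$ agents envy-free up to one
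chore after each arrival (TEF1), even up to the factor $\alpha$. The instances
have $n+O(\log n)$ chores, nine when $n=3$, and all agents have the same
multiset of positive costs. We give a short, self-contained proof of the full
theorem. It rests on one lemma: if costs grow geometrically with ratio
$\alpha+1$ and each arriving chore is among every agent's $n$ costliest so far,
then no chore can go to an envious agent. The rest is a direct argument about
ordinary envy that covers all $n\ge3$ at once and needs no enumeration of
partial allocations. We also show that TEF1 allocations exist for $n+k$ chores
whenever $n\ge k^{k+1}$, so the logarithmic term in the theorem is optimal up
to a factor of $O(\log\log n)$.
\end{abstract}

\section{Introduction}

When a group shares duties over a long period, its members care about how the
work is divided at every stage. A common standard for dividing indivisible
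chores is \emph{envy-freeness up to one chore} (EF1): after setting aside one
of her chores, an agent should not find her bundle more costly than anyone
else's~\citep{Lipton2004,Budish2011,Aziz2022}. \emph{Temporal EF1} (TEF1) asks
for this each time a chore arrives, and $\alpha$-TEF1 allows the comparison to
fail by a factor of at most $\alpha$. The planner sees the whole sequence at
the outset but may never move a chore that has been assigned.

\citet{Elkind2025} proved that two agents can always achieve TEF1 and
conjectured that larger groups sometimes cannot. \citet{Teh2026} and
\citet{Chen2026} both proved the conjecture, and both showed that no finite
$\alpha$ can be guaranteed for any $n\ge3$. Teh's theorem does so with only
$n+O(\log n)$ chores. The purpose of this paper is to give a simpler proof of
that theorem.

A two-agent example shows the idea. Let three chores cost $(2,4,1)$ to both
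agents, in order of arrival. The first two must go to different agents, so the
holder of the second is envious. She may still take the third, since setting
aside the chore of cost $4$ leaves her with $1\le2$. If the costs are $(1,4,2)$
instead, she may not, since she would be left with $2>1$. With geometric costs,
an envious agent can take a chore only if it is cheaper than \emph{every}
current bundle. In an instance where no chore is that cheap, we only have to
ask who envies whom.

\subsection{Our Results}

\paragraph{A short proof for every $n\ge3$.}
Section~\ref{sec:model} turns this observation into Lemma~\ref{lem:rule}, and
Section~\ref{sec:unbounded} deduces Theorem~3.1 of \citet{Teh2026} in full. The
lemma is the only step that removes a chore from a bundle or involves the
factor $\alpha$. After it, the proof has a single case distinction, on which of
three agents receives one particular chore. No external result is used.

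\paragraph{The number of chores is nearly optimal.}
The construction repeats a seven-chore block $O(\log n)$ times.
Section~\ref{sec:size} shows that no construction with $n+O(1)$ chores could
replace it: every $n$-agent instance with additive costs and no TEF1 allocation
has $n+\Omega(\log n/\log\log n)$ chores. The main proof does not depend on this
result.

\subsection{Related Work}
\label{sec:related}

\paragraph{Earlier proofs.}
Both earlier proofs take the costs to be powers of a large base. They then
track, from prefix to prefix, how an agent's second-largest exponent compares
with the largest exponent in each other bundle.

\citet{Teh2026} checks this condition on a three-agent, nine-chore instance by
tabulating $31$ partial allocations, each with three possible extensions. For
general $n$, a separate lemma shows that $n-3$ costly initial chores take their
recipients out of play. Randomly labeled copies of the nine chores follow, and
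a further estimate transfers the exponent condition to one of the copies.
\citet[Theorem~5.1]{Chen2026} treats a nine-chore instance by hand: two final
chores determine, through a cycle argument, the owners of three core chores,
and exponent comparisons on the four preceding chores then give a
contradiction. Chen's extension to general $n$ uses anchor chores and blocks
for all triples of agents, so it does not give the bound $n+O(\log n)$.

We owe much to both papers. Our instance is a shortened form of Teh's. The
three rankings in Table~\ref{tab:types}, the initial chores, and the random
labeling all come from there; the last is the standard construction of a
perfect hash family \citep[see][]{FredmanKomlos1984}. The plan of reasoning
backward from the last two chores, and the term \emph{anchor}, appear in Chen's
paper. Our contribution is Lemma~\ref{lem:rule} and the argument it permits.
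Plain envy replaces the comparisons of second-largest exponents, the anchors
need no lemma of their own, and there is no separate three-agent result to
transfer to larger instances.

\paragraph{Assigning chores to agents without envy.}
It is well known that giving a chore to an agent who envies nobody preserves
EF1. This is the basic step of envy-graph algorithms for
chores~\citep{Bhaskar2021}, which adapt that of \citet{Lipton2004}, and of the
two-agent algorithm of \citet{Elkind2025}. Lemma~\ref{lem:rule} is a converse:
on suitable instances, this is the only step available.

\paragraph{Temporal fair division.}
The model with full foresight goes back to \citet{He2019}, who showed that, for
goods, EF1 can always be maintained with two agents but not with three.
Restricted classes of instances that admit TEF1 allocations are given by
\citet{Elkind2025} and \citet{Choi2026}. \citet{Teh2026} also proves hardness
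results and gives an approximation scheme; we do not revisit those.

\section{Model and Preliminaries}
\label{sec:model}

An instance consists of $n$ agents and chores $c_1,\dots,c_m$, listed in order
of arrival. Chore $c$ costs agent $i$ an amount $d_i(c)\ge0$, and a set $S$
costs her $d_i(S)=\sum_{c\in S}d_i(c)$. The instance is \emph{normalized} if
each agent's costs sum to $1$. An allocation names a recipient for every chore,
and $A_i^t$ denotes the set of chores among $c_1,\dots,c_t$ that go to $i$.
After round $t$, agent $i$ \emph{envies} agent $j$ if $d_i(A_i^t)>d_i(A_j^t)$.
She is \emph{envious} if she envies someone.

\begin{definition}[$\alpha$-TEF1]
Let $\alpha\ge1$. An allocation is \emph{$\alpha$-TEF1} if, for all $t$ and all
$i\ne j$ with $A_i^t\ne\varnothing$, some $c\in A_i^t$ satisfies
$d_i(A_i^t\setminus\{c\})\le\alpha\,d_i(A_j^t)$. It is \emph{TEF1} if this holds
with $\alpha=1$.
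\end{definition}

Call an instance \emph{$\alpha$-geometric} if each agent ranks the chores
strictly, from cheapest (lowest) to costliest (highest), and the chore in
position $r$ costs her $(\alpha+1)^r$. Since
$\alpha\sum_{s=1}^{r-1}(\alpha+1)^s<(\alpha+1)^r$, such an instance satisfies
\begin{equation}\label{eq:gap}
 d_i(c)>\alpha\,d_i(S)
 \qquad\text{whenever $i$ ranks $c$ above every chore in $S$.}
\end{equation}
In particular, \emph{$i$ envies $j$ whenever she holds a chore that she ranks
above all of $j$'s chores}.

\begin{lemma}\label{lem:rule}
Let $\alpha\ge1$, and consider an $\alpha$-geometric instance in which every
agent ranks each chore below at most $n-1$ of the chores that precede it. In an
$\alpha$-TEF1 allocation, no chore goes to an agent who is envious when it
arrives.
\end{lemma}

\begin{proof}
Suppose that $c$ goes to an envious agent $i$. Let $A_1,\dots,A_n$ be the bundles
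just before this, and let $A_j$ be one that is cheapest for $i$, so that $i$
envies $j$. One of the $n$ bundles contains no chore that $i$ ranks above $c$.
By \eqref{eq:gap} and the choice of $j$, we get $d_i(c)>\alpha\,d_i(A_j)$.

Let $c'$ be the chore that $i$ ranks highest in $A_i\cup A_j$. Since $i$ envies
$j$, \eqref{eq:gap} shows that $c'\in A_i$, and then that
$d_i(c')>\alpha\,d_i(A_j)$. Removing one chore from $A_i\cup\{c\}$ leaves $c$ or
$c'$, so the allocation is not $\alpha$-TEF1.
\end{proof}

\section{Unbounded Temporal EF1 Factors}
\label{sec:unbounded}

For $n\ge3$, let $q$ be the least positive integer with $\binom n3(7/9)^q<1$,
and put $m_n=n-1+7q$. Then $m_n=n+O(\log n)$. For $n=3$ we have $q=1$, so
$m_3=9$.

\begin{theorem}[\citealp{Teh2026}]\label{thm:main}
For all $n\ge3$, $\alpha\ge1$, and $m\ge m_n$, there is an instance with $n$
agents and $m$ chores that has no $\alpha$-TEF1 allocation. Its costs are
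strictly positive, form the same multiset for every agent, and may be taken to
be normalized.
\end{theorem}

The instance is built from copies of the block in Table~\ref{tab:types}. When
three agents of different types share a block, the two chores after it force
the agent of type $k$ to take $y_k$. The chores $x_1,\dots,x_4$ ensure that the
agent of type $1$ or the agent of type $2$ is envious when her turn comes.

\begin{table}[ht]
\caption{The three rankings of a block, from cheapest to costliest. The chores
arrive in the order $x_1,x_2,x_3,x_4,y_1,y_2,y_3$. Types $1,2,3$ rank them as
agents $d,q,p$ rank the first seven chores in Table~2 of \citet{Teh2026}.}
\label{tab:types}
\centering
\begin{tabular}{cc}
\toprule
Type & Ranking\\
\midrule
$1$ & $x_3\prec x_1\prec x_2\prec x_4\quad\prec\quad y_1\prec y_3\prec y_2$\\
$2$ & $x_3\prec x_2\prec x_4\prec x_1\quad\prec\quad y_2\prec y_1\prec y_3$\\
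$3$ & $x_2\prec x_3\prec x_1\prec x_4\quad\prec\quad y_3\prec y_1\prec y_2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Construction}

First come $n-3$ chores called \emph{anchors}, then $q$ blocks of seven chores,
and then $m-m_n+2\ge2$ \emph{closing chores}. Each agent has a type in each
block, chosen so that
\begin{equation}\label{eq:types}
 \text{any three agents have three different types in some block.}
\end{equation}
Such a choice exists. If all types are drawn independently and uniformly from
$\{1,2,3\}$, three given agents have different types in a given block with
probability $2/9$. Hence \eqref{eq:types} fails with probability at most
$\binom n3(7/9)^q<1$.

From cheapest to costliest, every agent ranks the blocks in order of arrival,
then the closing chores, and then the anchors. She orders each block according
to her type in it, and she orders the closing chores and the anchors by
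arrival. The costs are the $\alpha$-geometric ones for these rankings. They are
positive and form the same multiset for all agents. Dividing them by their
common sum would normalize the instance without changing which allocations are
$\alpha$-TEF1, so it suffices to treat the undivided costs.

Any chore that precedes $c$ and is ranked above $c$ is an anchor or lies in the
same block as $c$. By Table~\ref{tab:types}, each agent has at most two chores of
the second kind, and so at most $n-1$ in all. Thus Lemma~\ref{lem:rule} applies.

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an $\alpha$-TEF1 allocation exists. By Lemma~\ref{lem:rule}, no
chore goes to an envious agent. Every claim of envy below follows from the
sentence after \eqref{eq:gap}.

\medskip\noindent\textbf{Three agents share a block.}
An agent who holds an anchor envies the agents who hold none, so she receives
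nothing more. Hence the anchors go to $n-3$ different agents, and the other
three receive all remaining chores. By \eqref{eq:types}, fix a block in which
these three have different types, and call them $1,2,3$ accordingly. Let
$z_1,z_2$ be the two chores that arrive right after this block.

Consider the groups $\{x_1,x_2,x_3\}$, $\{y_1,y_2,y_3\}$, and $\{z_1,z_2\}$. Each
chore in a group is ranked above everything that agents $1,2,3$ held before the
group began. While a group is arriving, an agent who has one of its chores
therefore envies any of the three who has none. So the chores of each group go
to different agents.

\medskip\noindent\textbf{Agent $k$ receives $y_k$.}
Agent $k$'s cheapest chore in the second group is $y_k$. The recipient $i$ of
$z_1$ holds $y_i$, since otherwise she would envy its holder. The recipient
$j\ne i$ of $z_2$ holds $y_j$, since otherwise the third agent would hold $y_j$
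and $j$ would envy her. Hence each agent $k$ holds $y_k$.

In particular, agent $1$ is not envious when $y_1$ arrives, and agent $2$ is not
envious when $y_2$ arrives. The bundles of agents $2$ and $3$ do not change in
between. Thus,
\begin{equation}\label{eq:order}
 \text{just after $x_4$ is assigned, agent $1$ envies nobody and agent $2$ does
 not envy agent $3$.}
\end{equation}

\noindent\textbf{Nobody can receive $x_4$.}
The recipient of $x_4$ holds her cheapest chore among $x_1,x_2,x_3$, since
otherwise she would envy its holder.
\begin{itemize}
\item If the recipient is agent $1$, she becomes envious, because she ranks
$x_4$ above $x_1,x_2,x_3$.
\item If it is agent $2$, she holds $x_3$. Agent $1$, who envies nobody, holds
$x_1$ rather than $x_2$, and agent $3$ holds $x_2$. Agent $2$ ranks $x_4$ above
$x_2$, so she envies agent $3$.
\item If it is agent $3$, she holds $x_2$. Agent $1$, who envies nobody, holds
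$x_3$ rather than $x_1$, and agent $2$ holds $x_1$. Agent $2$ ranks $x_1$ above
$x_2$ and $x_4$, so she envies agent $3$.
\end{itemize}
Each case contradicts \eqref{eq:order}.
\end{proof}

\section{The Number of Chores}
\label{sec:size}

The construction needs many blocks only because we cannot predict which three
agents will be left without an anchor. One might hope for a still simpler
instance in which a fixed number of chores follow the first $n$. The next
result rules this out, even for exact TEF1.

\begin{proposition}\label{prop:size}
Let $k$ be a positive integer and let $n\ge k^{k+1}$. Every instance with $n$
agents, at most $n+k$ chores, and nonnegative additive costs has a TEF1
allocation.
\end{proposition}

The idea is to form bundles first and choose their owners later. If many agents
agree on a cheapest bundle, we add the next chore to it and reserve it for one
of them. If instead the agents name many different bundles, we can make enough
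of them non-envious at once to absorb all remaining chores.
Appendix~\ref{app:size} contains the proof.

An instance with $n+k$ chores and no TEF1 allocation must therefore have
$k^{k+1}>n$, so $k=\Omega(\log n/\log\log n)$. Thus $m_n-n$ is within a factor of
$O(\log\log n)$ of the smallest value for which Theorem~\ref{thm:main} can hold.

\section{Conclusion}

On the instances used here, an $\alpha$-TEF1 allocation must give every chore to
an agent who envies nobody, and nine chores are enough to make this impossible
for three agents. The same rule reduces any larger group to three agents, which
is why one short argument covers every $n\ge3$. It remains open where, between
the orders $\log n/\log\log n$ and $\log n$, the least possible value of $m-n$
in a counterexample lies.

\begin{thebibliography}{10}

\bibitem[Aziz et~al.(2022)]{Aziz2022}
H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh.
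Fair allocation of indivisible goods and chores.
\emph{Autonomous Agents and Multi-Agent Systems}, 36(1):3, 2022.

\bibitem[Bhaskar et~al.(2021)]{Bhaskar2021}
U.~Bhaskar, A.~R. Sricharan, and R.~Vaish.
On approximate envy-freeness for indivisible chores and mixed resources.
In \emph{Proceedings of APPROX/RANDOM}, 2021.

\bibitem[Budish(2011)]{Budish2011}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from
equal incomes.
\emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[Chen(2026)]{Chen2026}
T.~Chen.
Temporal fair division: Simultaneous guarantees for goods and chores.
arXiv:2611.23782, 2026.

\bibitem[Choi et~al.(2026)]{Choi2026}
K.-W. Choi, M.~Li, and N.~Teh.
Temporal fair division of indivisible mixed manna: Tractable settings.
arXiv:2608.20033, 2026.

\bibitem[Elkind et~al.(2025)]{Elkind2025}
E.~Elkind, A.~Lam, M.~Latifian, T.~Y. Neoh, and N.~Teh.
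Temporal fair division of indivisible items.
In \emph{Proceedings of AAMAS}, 2025. arXiv:2410.14593.

\bibitem[Fredman and Koml\'os(1984)]{FredmanKomlos1984}
M.~L. Fredman and J.~Koml\'os.
On the size of separating systems and families of perfect hash functions.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 5(1):61--68, 1984.

\bibitem[He et~al.(2019)]{He2019}
J.~He, A.~D. Procaccia, A.~Psomas, and D.~Zeng.
Achieving a fairer future by changing the past.
In \emph{Proceedings of IJCAI}, 2019.

\bibitem[Lipton et~al.(2004)]{Lipton2004}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{Proceedings of ACM EC}, 2004.

\bibitem[Teh(2026)]{Teh2026}
N.~Teh.
Closing gaps in temporal fair division for chores.
arXiv:2611.25892, 2026.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:size}}
\label{app:size}

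\begin{proof}
By appending chores of cost zero, we may assume that $m=n+k$. It suffices to find
an allocation in which no chore goes to an envious agent. Indeed, at any round,
removing an agent's latest chore then leaves a bundle with which she envied
nobody, and the other bundles have only grown since.

\medskip\noindent\textbf{Forming the bundles.}
Put the first $n$ chores into $n$ separate piles, as yet without owners, and let
$N_0$ be the set of all agents. For $t=0,\dots,k-1$, let each agent in $N_t$ name
one pile that she currently finds cheapest. If at least $k$ different piles are
named, stop. Otherwise, add $c_{n+t+1}$ to a most frequently named pile, and let
$N_{t+1}\subseteq N_t$ consist of the agents who named it. Let $s\le k$ be the
number of chores added when this process ends. Then $|N_s|\ge n/k^s\ge k$, and
at most $s$ piles have grown.

\medskip\noindent\textbf{Choosing the owners.}
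If $s<k$, at least $k-s$ of the piles named in the last step have never grown.
Choose $k-s$ of them, and give each to an agent of $N_s$ who named it in that
step. These agents are distinct; give each of them one of the last $k-s$ chores.
Whether or not $s<k$, at least $s$ agents of $N_s$ are still without a pile. Give
the grown piles to distinct agents among them, and give the remaining piles to
the remaining agents, one each.

\medskip\noindent\textbf{No recipient is envious.}
Each of the first $n$ chores goes to an agent with an empty bundle. Each of the
next $s$ chores joins a pile that every member of $N_s$, including its owner,
found cheapest at that moment. The recipient of each of the last $k-s$ chores
found her own pile cheapest after round $n+s$, and only other bundles grow
before her chore arrives.
\end{proof}

\end{document}
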